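# A Complexity Dichotomy for Autonomous Decisive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous-decisive system acts on its beliefs alone and only takes actions that its present belief shows to be optimal. Rakow stated that the existence of such a system is decidable, given a finite application domain, knowledge bases, finitely many possible beliefs and prioritized LTL goals. We determine the exact complexity of this problem under the assumption, implicit in her notation, that the observation history determines the current knowledge base. The problem is 3EXPTIME-complete. We also classify every *interface*, that is, every way of fixing which beliefs the knowledge bases admit and which actions the beliefs justify. Two explicitly described kinds of interfaces give a 2EXPTIME-complete problem. All others give a 3EXPTIME-complete problem and can force triply exponential memory. The 3EXPTIME upper bound still holds if we require commitment and impose LTL constraints on the belief formation. Without the assumption on the knowledge base, the problem is undecidable.

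## 1 Introduction

The planner of a highly autonomous system (HAS) rarely works on raw sensor data. A perception component condenses the data into a belief, and the planner evaluates its options inside that belief. A belief therefore has two tasks: it must justify the next action, and it must carry the information that the planner needs.

Rakow [15] formalized such systems and called them *autonomous-decisive*. Her main theorem says that one can decide whether a suitable belief formation and belief-based strategy exist, and that both can be synthesized. It gives no complexity bound. The proof sketch deletes the actions that no knowledge-consistent belief justifies and solves the remaining game. This accounts for the first task of a belief but not for the second, and Example 2 shows that the test can accept a negative instance.

In this paper we prove her theorem in a stronger form. As in [15], models are finite and the observation history determines the knowledge base.

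- The problem is 3EXPTIME-complete. In particular, no doubly exponential procedure, such as the sketched one, solves it.
- Our main result is a dichotomy. Fix which beliefs are admitted and which actions they justify. The problem is 2EXPTIME-complete if one action per belief can be selected without losing any justified option, or if the belief formation never has a choice. In every other case it is 3EXPTIME-complete. Two beliefs and two actions suffice for this.
- The 3EXPTIME bound also covers commitment, which [15] proposes as future work, and temporal requirements on the belief formation.

We also show that the assumption on the knowledge base cannot be dropped.

**Outline.** Section 2 recalls the framework. Section 3 states and proves the main theorem. Section 4 discusses related and future work, and Section 5 concludes.

## 2 Ingredients of the Framework

The notions in this section are due to [15]. All structures are finite and given explicitly.

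**Worlds.** A *world* is a Kripke structure with states $S$, initial states $I\neq\emptyset$ and a labelling $L:S\to2^{AP}$. Its edges carry sets of pairs $(a,e)$, where $a\in A$ is an action of the HAS, called *ego*, and $e$ is an action of the environment. Every pair is enabled at every state. We write $s\xrightarrow{a}s'$ if the edge $(s,s')$ carries $(a,e)$ for some $e$. The *design-time world* $W_D$ is the ground truth.

**Goals.** A *goal list* consists of LTL formulae $\varphi_1,\dots,\varphi_m$ in order of priority. Let $\Psi_j=\varphi_1\wedge\dots\wedge\varphi_j$ and $\Psi_0=\mathit{true}$. The *value* of a set of traces is the largest $j$ such that all of them satisfy $\Psi_j$. Avoiding an error state is treated as an ordinary goal.

**Observations.** In a state $s$ of $W_D$, ego observes $L(s)\cap\mathcal O$ for a given set $\mathcal O\subseteq AP$. Let $\Omega$ be the set of these observations. An *observable history* is the sequence of observations along a finite initial path.

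**Beliefs.** A *reality* is a world with a nonempty set of reachable *current states*, from which no initial state can be entered again. A *belief* is a nonempty finite set of realities. A finite set $\mathbb B$ of possible beliefs is given.

**Knowledge.** A *knowledge base* is a finite set of assertions about a belief. Each says that an LTL formula holds on all paths, or on some path, from the initial or from the current states of the realities. A finite set $\mathbb K$ of knowledge bases is given, and each state $s$ of $W_D$ carries one of them, $K(s)$. Except in Section 3.7, we make the following assumption.

> **Observable knowledge.** Initial paths with the same observable history $h$ end in states with the same knowledge base, written $K_h$.

**Belief formation.** A *belief formation* $\beta$ maps observable histories to beliefs. It is *knowledge-consistent* if $\beta(h)\models K_h$ for all $h$. We write $\bar\beta(h)$ for the sequence of beliefs formed on the nonempty prefixes of $h$.

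**Example 1 (A junction).** Ego stands at a junction and can go left, straight or right. Exactly one road is open, and an observable sign shows which. Taking that road achieves the only goal, and taking another makes the goal fail. The knowledge base is empty. Ego has two possible beliefs, each with one reality. In $B_1$ only the road ahead is open. In $B_2$ exactly the two side roads are open.

## 3 The Cost of Autonomous Decisions

### 3.1 Strategies and Systems

A *truth-observing strategy* is a map $\Omega^+\to A$. Its value is the value of the traces of $W_D$ that follow it. Let $v^*$ be the best such value.

A *doxastic strategy* is a map $\sigma:\mathbb B^+\to A$. A *play* of $(\beta,\sigma)$ is a sequence $(s_t,B_t,a_t)_{t\ge0}$ with $s_0\in I$ and $s_t\xrightarrow{a_t}s_{t+1}$, where $B_t$ is the belief formed on $s_0\dots s_t$ and $a_t=\sigma(B_0\dots B_t)$. The value of $(\beta,\sigma)$ is that of the traces of its plays. It is at most $v^*$.

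A *possible-worlds strategy* is a map $\tau:(2^{AP})^+\to A$. It is run in a reality from the initial states. Let $v_r$ be the best value attainable in the reality $r$. The strategy $\tau$ is *dominant* in $B$ if it attains $v_r$ in every $r\in B$. It *chooses $a$ in $B$* if, in every reality of $B$, it returns $a$ on the trace of every initial path that ends in a current state.

**Definition 1 (coherent, justified).** A set $P\subseteq\mathbb B\times A$ is *coherent* if a single possible-worlds strategy is dominant in $B$ and chooses $a$ in $B$ for all $(B,a)\in P$. The set of actions *justified* by $B$ is $J(B)=\{a\mid\{(B,a)\}\text{ is coherent}\}$.

**Definition 2 (autonomous-decisive system [15]).** The pair $(\beta,\sigma)$ is *autonomous-decisive* if $\sigma(\bar\beta(h))\in J(\beta(h))$ for all observable histories $h$, and no truth-observing strategy has a strictly larger value.

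An instance of the problem **AD** consists of $W_D$, the goal list, $\mathcal O$, $\mathbb K$, $\mathbb B$ and a number $n$. It asks for a *witness*: an autonomous-decisive pair of value at least $n$ whose belief formation is knowledge-consistent. This is the problem of [15, Theorem 1].

**Example 2 (Beliefs as messages).** In Example 1 we have $v^*=1$, $J(B_1)=\{\text{straight}\}$ and $J(B_2)=\{\text{left},\text{right}\}$. Every action is justified by some belief, so the test sketched in [15] accepts. Yet $\sigma(B_1)$ and $\sigma(B_2)$ cover only two roads, and there is no witness. The sketch sets $\sigma(\bar\beta(h))$ to the action of a winning strategy at $h$, which is not well defined here.

Now let the sign be visible one step earlier, when all actions lead to the junction. Then a witness exists. It uses $B_1B_1$ for straight, $B_1B_2$ for left and $B_2B_2$ for right. The first belief serves as a message.

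The next definition makes two suggestions from [15, Section 4] precise.

**Definition 3 (rationality requirement, commitment).** An instance of **AD⁺** also contains an LTL formula $\theta$ over $AP\cup\mathbb B\cup A$ and a set $\mathit{Com}$ of states of $W_D$. Every play of a witness must satisfy $\theta$. It must also be *committed*: whenever $i\le j$ and $s_{i+1},\dots,s_j\in\mathit{Com}$, the set $\{(B_t,a_t)\mid i\le t\le j\}$ is coherent.

So ego may revise its beliefs during a stay in $\mathit{Com}$, but one plan has to remain optimal and explain all its actions.

### 3.2 Interfaces and the Main Theorem

A witness never forms a belief with $J(B)=\emptyset$, so we discard such beliefs. The *menu* of a knowledge base is the set of remaining beliefs that satisfy it. If a reachable state has an empty menu, the instance is negative. Otherwise we ignore empty menus.

**Definition 4 (interface, transparent, rigid, congested).** An *interface* $\mathcal I=(\mathbb B,\mathcal C,J)$ consists of a finite set $\mathbb B$, a nonempty family $\mathcal C$ of nonempty subsets of $\mathbb B$, and a nonempty finite set $J(B)$ for each $B\in\mathbb B$. The interface of an instance is formed by its beliefs, menus and justified actions.

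A *demand* is a pair $(C,a)$ with $C\in\mathcal C$ and $a\in J(B)$ for some $B\in C$. A *decoding* is a map $d$ with $d(B)\in J(B)$ for all $B$. It *covers* the demands
$$\operatorname{cov}(d)=\{(C,d(B))\mid B\in C\in\mathcal C\}.$$
The interface is *transparent* if some decoding covers all demands. It is *rigid* if all menus are singletons. It is *congested* if it is neither.

The interface of Example 1 is congested. So is the interface with menus $\{B_1\}$ and $\{B_1,B_2\}$ in which both beliefs justify the same two actions. We write $\mathrm{AD}[\mathcal I]$ for the restriction of AD to instances whose interface is $\mathcal I$ up to renaming. Such instances may have further actions that no belief justifies.

**Theorem 1 (Dichotomy for Autonomous Decisiveness).** *Assume observable knowledge.*

1. *AD and AD⁺ are 3EXPTIME-complete. For positive instances, finite-state machines computing a witness can be synthesized in triply exponential time.*
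2. *If $\mathcal I$ is transparent or rigid, then $\mathrm{AD}[\mathcal I]$ is 2EXPTIME-complete.*
3. *If $\mathcal I$ is congested, then $\mathrm{AD}[\mathcal I]$ is 3EXPTIME-complete, even with a single goal. It has positive instances of size polynomial in $k$ in which the doxastic strategy of any witness needs at least $2^{2^{2^k}}$ memory states.*
4. *For a fixed goal list, AD is in 2EXPTIME, and it is in EXPTIME on instances with a transparent or rigid interface. For each congested $\mathcal I$ there is a fixed goal for which $\mathrm{AD}[\mathcal I]$ is 2EXPTIME-complete.*

The proof occupies Sections 3.3–3.6. We use the following known facts, where "exponential" means $2^{\mathrm{poly}}$.

- **(F1)** An LTL formula can be translated into a nondeterministic Büchi automaton (NBA) in exponential time [18].
- **(F2)** An NBA can be translated in exponential time into a deterministic parity automaton with linearly many priorities [12]. Parity games are positionally determined, and games of size $M$ with $c$ priorities are solvable in time $M^{O(c)}$ [7].
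- **(F3)** Emptiness of alternating parity tree automata is decidable in exponential time. If the language is nonempty, a finite machine generating an accepted tree can be found within this time [10, 7].
- **(F4)** Every first-order sentence about $\omega$-words with order is equivalent to an LTL formula [8, 4].

A map $\tau:\Sigma^+\to A$ *avoids* an NBA over $\Sigma\times A$ if no word $(x_t,\tau(x_0\dots x_t))_{t\geq0}$ is accepted. By (F2), we can decide in exponential time whether such a map exists, and construct one.

### 3.3 Upper Bounds

**Lemma 1.** *The value $v^*$, the coherent sets and the interface can be computed in doubly exponential time. For a fixed goal list, exponential time suffices.*

*Proof.* For each $j$, build an NBA that reads observations and actions, guesses a matching initial path, and checks $\neg\Psi_j$ on its trace. It can be avoided exactly if $v^*\ge j$. The values $v_r$ are computed in the same way, with the state labels of $r$ as observations.

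For $P\subseteq\mathbb B\times A$, build an NBA that reads pairs $(l_t,a_t)$, where $l_t$ ranges over the labels occurring in the realities. It guesses $(B,a)\in P$ and $r\in B$, and accepts in two cases:

- $l_0l_1\dots$ violates $\Psi_{v_r}$ and is the trace of an initial path of $r$ that follows the actions $a_0a_1\dots$;
- for some $t$ we have $a_t\neq a$, and $l_0\dots l_t$ is the trace of an initial path of $r$, with arbitrary actions, that ends in a current state.

This NBA can be avoided exactly if $P$ is coherent. All these automata have exponential size, and polynomial size for a fixed goal list. There are exponentially many sets $P$. The menus are found by LTL model checking. ∎

Call $\sigma$ *justified* if $\sigma(wB)\in J(B)$ for all $w\in\mathbb B^*$ and $B\in\mathbb B$. We reject an instance if $n>v^*$ or a reachable menu is empty. For the remaining instances it suffices to find $(\beta,\sigma)$ such that

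> $(*)$ every play satisfies $\Psi_{v^*}$, and in every play $B_t$ lies in the menu of $s_t$ and $a_t\in J(B_t)$ for all $t$.

Every witness satisfies $(*)$. Conversely, given $(*)$, replace each $\beta(h)$ outside the menu of $K_h$ by a member of that menu. Also replace each unjustified answer of $\sigma$ by a justified one. This changes no play and yields a witness. In particular, we may assume that witnesses have justified strategies. This costs no additional memory states.

**Arbitrary interfaces.** We treat AD⁺ with the tree-automata method for pipelines [14, 9]. Call a word $(o_t,B_t,a_t)_{t\ge0}$ *bad* if there is an initial path with observations $o_t$ and actions $a_t$ on which a requirement of $(*)$, the formula $\theta$, or commitment fails.

An NBA of exponential size recognizes the bad words. It guesses the path and the kind of failure. For commitment, it guesses $i$, collects the pairs $(B_t,a_t)$ while the path stays in $\mathit{Com}$, and accepts if the collected set becomes incoherent. By (F2), the words that are not bad are recognized by a deterministic parity automaton $\mathcal P$ of doubly exponential size. Let $p_0$ be its initial state and $\delta$ its transition function.

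View $\sigma$ as a tree with directions $\mathbb B$ and labels $A$. We define an alternating automaton with states $(p,o,B)$, each having the priority of $p$. At the root it uses the transition
$$\bigwedge_{o\in\Omega}\ \bigvee_{B\in\mathbb B}\ \bigl(B,(p_0,o,B)\bigr),$$
where the first component of a pair is a direction. In state $(p,o,B)$, at a node labelled $a$, it uses
$$\bigwedge_{o'\in\Omega}\ \bigvee_{B'\in\mathbb B}\ \bigl(B',(\delta(p,(o,B,a)),o',B')\bigr).$$
Resolving the disjunctions means choosing a map $\beta:\Omega^+\to\mathbb B$. The branches of the resulting run are the runs of $\mathcal P$ on the words generated by $(\beta,\sigma)$. Hence $\sigma$ is accepted exactly if, for some $\beta$, the pair $(\beta,\sigma)$ generates no bad word.

By (F3), we decide this and obtain a finite-state $\sigma$ in triply exponential time. The acceptance game on the machine for $\sigma$ has triply exponential size and exponentially many priorities. A positional winning strategy for it gives a finite-state $\beta$ within the same time bound. For AD with a fixed goal list, the NBA is polynomial and we save one exponential.

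**Transparent interfaces.** Find a decoding $d$ covering all demands by exhaustive search. Then look for a truth-observing strategy $\tau$ of value $v^*$ such that, along its plays, each action forms a demand with the current menu. Every witness induces such a strategy. Conversely, given $\tau$, put $\sigma(wB)=d(B)$. On the histories $h$ reached by $\tau$, choose $\beta(h)$ in the menu of $K_h$ with $d(\beta(h))=\tau(h)$. This gives $(*)$. Finding $\tau$ means avoiding an NBA of exponential size.

**Rigid interfaces.** Here $\beta$ is determined, because each state has only one admissible belief. Thus $\sigma$ has to avoid the NBA over $\mathbb B\times A$ that guesses a path with the given beliefs and actions on which $(*)$ fails.

The last two cases take doubly exponential time, and exponential time for a fixed goal list. This proves all upper bounds of Theorem 1.

### 3.4 Relay Games

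For the lower bounds we use an intermediate game. A *relay game* is given by a Kripke structure $Z$ with a total transition relation, sets $H$ and $V$ of hidden and visible propositions, an alphabet $\Gamma=\{0,1\}^\kappa$ and an LTL formula $\chi$. Round $t$ has three parts.

1. The environment extends an initial path of $Z$ by one state. It chooses a valuation of $H$ and a valuation $v_t$ of $V$.
2. The *sender* emits two bits $m_t=(x_t,x'_t)=f(v_0\dots v_t)$.
3. The *receiver* outputs $g(m_0\dots m_t)\in\Gamma$.

The formula $\chi$ may refer to the labels of $Z$ and to all these bits. The pair $(f,g)$ *wins* if every resulting word satisfies $\chi$.

The next proof adapts the counter technique of Peterson and Reif [11] and Pnueli and Rosner [14]. The counter is hidden by a one-time pad, as in the work of Finkbeiner and Schewe [3].

**Lemma 2.** *The existence of a winning pair is 3EXPTIME-hard. For some fixed $H,V,\Gamma,\chi$, with only $Z$ as input, it is 2EXPTIME-hard.*

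*Proof.* These two classes equal alternating doubly exponential space and alternating exponential space, respectively [2]. Fix an alternating machine $\mathcal M$ for a complete problem. We may assume that it halts on all branches and that halting configurations repeat forever. We may also assume that each move is determined by a bit of the universal player followed by a bit of the existential player. On a nonempty input $u$, let $\mathcal M$ stay within $D=2^N>|u|$ cells. In the first case $N=2^\nu$ with $\nu$ polynomial in $|u|$. In the second case $N$ itself is polynomial.

*Local constraints.* Consider the following *writing game*. At each position $p=0,1,\dots$, an adversary names a bit $e_p$ and a writer answers with $\gamma_p\in\Gamma$. A symbol consists of a *content*, a choice bit and a flag. A content is a tape letter, a tape letter with a machine state, or one of the separators $\vdash$ and $\#$. Unused bit patterns are forbidden. Put $c_p=(e_p,\gamma_p)$.

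The first $|u|+2$ contents are prescribed. They are $\vdash$, followed by the initial configuration up to its first blank. For all $p$ we also require:

- If $p$ holds $\vdash$, then $p+D$ is flagged and $p+D+1$ holds $\#$.
- If $p+1$ is flagged, so is $p$. If in addition $p$ is blank, so is $p+1$.
- Position $p+D+2$ holds the successor content of position $p+1$. This is determined by $c_p,c_{p+1},c_{p+2}$, using the adversary's bit and the choice bit at the head position. The successor of a separator is $\#$.
- Position $p$ does not hold a rejecting state.

The first two rules force the initial row of length $D+1$ and the separator after it. The third forces all later rows. The writer can meet the flag rules by flagging exactly the first row. So the writer wins exactly if $\mathcal M$ accepts $u$. The rules have the form
$$(c_p,c_{p+1},c_{p+2},c_{p+D},c_{p+D+1},c_{p+D+2})\in R,$$
where $\Gamma$ and $R$ depend only on $\mathcal M$.

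*Scripts.* Divide the rounds of the relay game into *blocks* of length $N$. A *script* is a sequence of hidden valuations with three properties. The proposition $\mathit{tick}$ holds exactly at the beginnings of blocks. The proposition $\mathit{mark}$ holds exactly in one residue class modulo $N$, which may be any class. Further propositions show the prescribed content of position $p$ in block $p$, and show nothing if none is prescribed.

*The winning condition.* The visible bits are $e$, a key $k$ and $\mathit{start}$. Let $z_t=x'_t\oplus k_t$. Read $c_p$ from the bit $e$ and the output in the first round of block $p$. Let $P$ be the first block whose first round has $\mathit{start}$, or $P=\infty$ if there is none. We require:

1. The bit $x$ equals $e$ in every round.
2. We have $z=0$ throughout all blocks $p\le P$.
3. If $t<t'$ are consecutive marked rounds and $t$ lies in a block $p\ge P$, then $z_{t'}\ne z_t$ exactly if $z=1$ in all rounds of block $p$ before $t$.
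4. If $P<\infty$ and $P'$ is the first later block in which $z$ is constantly $0$, then $(c_P,c_{P+1},c_{P+2},c_{P'},c_{P'+1},c_{P'+2})\in R$.
5. Each $c_p$ has the content shown by the script, if there is one.

These conditions are first-order and do not depend on $N$ or $u$. By (F4) they are expressed by a fixed LTL formula $\chi_0$.

For polynomial $N$, the scripts are the traces of a structure $Z$ with $O(N^2|u|)$ states. We take $H=\emptyset$ and $\chi=\chi_0$. For $N=2^\nu$, let $Z$ be trivial and put the script propositions into $H$. Add two hidden $\nu$-bit counters that are incremented modulo $N$ in every round, the first starting at zero. Their zero tests define $\mathit{tick}$ and $\mathit{mark}$. A formula $\zeta$ of polynomial size describes these counters and the prescribed contents. We take $\chi=\zeta\to\chi_0$.

*Correctness.* Neither player sees the script. So, for each visible input, condition 3 must hold for all residue classes at once. Conditions 2 and 3 then say that $z$ is zero up to block $P$, and that block $P+j$ holds $j\bmod 2^N$ with the least significant bit first. In particular $P'=P+D$.

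If the writer wins, the sender forwards $e$ and produces this counter, and the receiver follows the writer's strategy. This pair wins.

Conversely, let $(f,g)$ win. Let the writer answer $e_0\dots e_p$ with
$$g\bigl((e_0,0)^N\cdots(e_{p-1},0)^N(e_p,0)\bigr).$$
Fix the adversary's bits and a position $P$. In the relay game, supply $e_p$ throughout block $p$ and raise $\mathit{start}$ only in block $P$. Choose $k_t$ equal to the value that $z_t$ is forced to have. Then the sender must emit $(e_p,0)$ throughout block $p$, so the receiver writes what our writer writes. Condition 4 gives the constraint $R$ at $P$, and condition 5 gives the prescribed contents. Since $P$ was arbitrary, the writer wins. ∎

### 3.5 Controlling a Congested Interface

We want $\beta$ to act as the sender and $\sigma$ as the receiver. The difficulty is that the world sees only actions. If two admissible beliefs lead to the same action, $\beta$ can pass information to $\sigma$ unnoticed. A single leaked bit could reveal the block $P$. We show that the environment can prevent all such leaks over any congested interface.

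A *gadget* is a finite protocol. In each step the environment makes an announcement, and the protocol names a menu. The formation picks a belief from that menu, and the strategy answers with an action. Depending only on the announcements and actions so far, the gadget continues, ends in $\mathit{win}$, ends in $\mathit{lose}$, or *exits* with a value.

Fix a justified strategy $\sigma$, and call belief sequences *nodes*. The environment *forces* a set $X$ from the node $w$ if it can choose its announcements, knowing the beliefs picked so far, with the following effect. Whichever beliefs are picked, the gadget started at $w$ either ends in $\mathit{lose}$ or exits with a value $x$ at a node $w'$ such that $(x,w')\in X$. In particular, it does not end in $\mathit{win}$.

A *behaviour* of the formation picks beliefs according to the announcements made inside the gadget. A behaviour of the strategy picks justified actions according to the beliefs received inside the gadget. Two behaviours *produce* $x$ if, for all announcements, the gadget ends in $\mathit{win}$ or exits with $x$.

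**Lemma 3.** *Every congested interface has gadgets Idle, Read and Send with the following properties. Each exits only after a fixed number of steps. Idle has one step and one exit value, while Read and Send exit with a bit.*

- **(G1)** *For every justified strategy and every node, the environment forces a set with at most one element in Idle and in Read. In Send, it forces a set with at most one element per exit value.*
- **(G2)** *Each exit value of each gadget is produced by some pair of behaviours. In Send, the behaviour of the strategy is the same for both bits, and on exit the first belief determines the bit.*

*Proof.* Every demand is covered by some decoding, but no decoding covers all demands. Hence there are two distinct inclusion-maximal sets $Y_0=\operatorname{cov}(d^0)$ and $Y_1=\operatorname{cov}(d^1)$ among the sets $\operatorname{cov}(d)$.

*Claim. If $\operatorname{cov}(d)=Y_b$, then there is $(C,a)\in Y_b$ such that exactly one $B\in C$ has $d(B)=a$.*

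Take a demand $(C',a')\notin Y_b$ and $B\in C'$ with $a'\in J(B)$. Change $d$ at $B$ to $a'$. The new decoding covers $(C',a')$, so by maximality it misses some $(C,a)\in Y_b$. Thus $B$ was the only belief in $C$ decoded as $a$. This proves the claim.

*Spelling and Idle.* The gadget $\mathrm{Spell}(b)$ has one step. The environment announces some $(C,a)\in Y_b$, and the menu is $C$. The gadget exits if the action is $a$ and ends in $\mathit{lose}$ otherwise. If the strategy uses $d^b$, the formation can always make it exit.

For a node $w$, let $d_w$ be the decoding $B\mapsto\sigma(wB)$. If $\operatorname{cov}(d_w)\neq Y_b$, then by maximality $d_w$ misses a demand of $Y_b$, and the environment forces $\emptyset$. If $\operatorname{cov}(d_w)=Y_b$, the environment announces a demand given by the claim. Only one belief $B$ then avoids losing, and we put $\operatorname{next}(w)=wB$. So $\mathrm{Idle}=\mathrm{Spell}(0)$ has the required properties.

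For a word $y=y_1\dots y_j$, let $\mathrm{Spell}(y)$ run $\mathrm{Spell}(y_1),\dots,\mathrm{Spell}(y_j)$ in sequence. The node $w$ *spells* $y$ if, for $i=1,\dots,j$, the decoding at $\operatorname{next}^{i-1}(w)$ covers exactly $Y_{y_i}$. A node spells at most one word of each length. In $\mathrm{Spell}(y)$ the environment forces a single node if $w$ spells $y$, and forces $\emptyset$ otherwise.

For a menu $\{B^0,\dots,B^{q-1}\}$ with $q\geq2$, let $\langle i\rangle$ denote the binary code of $i$ of length $\ell=\lceil\log_2q\rceil$.

*Read, first case.* Suppose that some menu $C=\{B^0,\dots,B^{q-1}\}$ with $q\ge2$ can be numbered so that there are distinct actions $a^0\in J(B^0)$ and $a^1\in J(B^1)$. The first step of Read uses $C$. The environment announces either a *test* $i<q$ or a *key* $k\in\{0,1\}$.

- After test $i$, any action is allowed. Then $\mathrm{Spell}(\langle i\rangle)$ is run, and passing it leads to $\mathit{win}$.
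- After key $k$, any action other than $a^0,a^1$ loses. On $a^j$, the gadget runs $\mathrm{Spell}(\langle j\rangle\,(j\oplus k))$ and, if this is passed, exits with $j\oplus k$.

To produce $b$, the strategy answers $B^0$ with $a^0$ and $B^1$ with $a^1$. After any first belief $B^i$, it continues with the decodings for the word $\langle i\rangle b$. The formation picks $B^i$ on test $i$ and $B^{b\oplus k}$ on key $k$, and then meets the announced demands. This proves (G2).

For (G1), suppose that some $\langle i\rangle$ with $i<q$ is spelled by none of the $q$ nodes $wB$ with $B\in C$. Then test $i$ forces $\emptyset$. Otherwise each $\langle i\rangle$ is spelled by exactly one such node $w_i$. For $j\in\{0,1\}$, say that $w_j$ *serves* key $k$ if it spells $\langle j\rangle(j\oplus k)$. Each of $w_0,w_1$ serves at most one key, so some key is served by at most one of them. The environment announces this key and then plays Spell as above. An exit is possible only through a node that serves the key, and that node determines both the exit value and the final node.

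*Read, second case.* Suppose that there is no such menu. As the interface is not transparent, some belief $B$ in some menu $C$ justifies two distinct actions $a^0,a^1$. Any further member of $C$ would justify an action different from one of these, which would give the first case. Hence $C=\{B\}$. Now Read is a single step with menu $C$. It exits with $b$ on $a^b$ and loses on other actions. Both properties are immediate.

*Send.* As the interface is not rigid, it has a menu $C=\{B^0,\dots,B^{q-1}\}$ with $q\ge2$. The first step of Send uses $C$ and allows any action. In this step the environment announces a test $i<q$ or *go*. Then $\ell$ copies of Read are run, giving a word $y$. After test $i$, the gadget ends in $\mathit{win}$ if $y=\langle i\rangle$. After *go*, it exits with $x\in\{0,1\}$ if $y=\langle x\rangle$. All other words lose.

For (G2), after the first belief $B^i$ both sides use the Read behaviours that produce $\langle i\rangle$. The formation picks $B^i$ on test $i$, and $B^x$ on *go*.

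For (G1), property (G1) of Read shows that from each node $wB$ with $B\in C$ the environment forces, in the $\ell$ copies of Read, a set $X_B$ with at most one element. If some $\langle i\rangle$ with $i<q$ is the value in none of these sets, test $i$ forces $\emptyset$. Otherwise each of the $q$ words is the value in exactly one of the $q$ sets. Then *go* forces a set with one element for each $x$. ∎

### 3.6 Lower Bounds

**Realizing an interface.** We use single goals of the form
$$\varphi_\alpha=\Diamond\mathit{win}\vee(\Box\neg\mathit{lose}\wedge\alpha).$$
Every interface can be realized for such a goal. For each $B$, take one reality with three states. Its initial and current state is labelled with a fresh proposition $p_B$. The actions in $J(B)$ lead to a sink labelled $\mathit{win}$, and all others lead to a sink labelled $\mathit{lose}$. This belief justifies exactly $J(B)$. A menu $C$ is obtained from the knowledge base asserting $\bigvee_{B\in C}p_B$ on all initial paths.

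**Encoding rounds.** Suppose that a world encodes each round of a game by $T$ steps. The first step is labelled $\mathit{round}$, and each proposition $p$ of the game is displayed at a fixed offset $o(p)$. We translate a formula $\chi$ into $\hat\chi$ by keeping the Boolean connectives and setting
$$\hat p=\mathsf X^{o(p)}p,\qquad\widehat{\mathsf X\alpha}=\mathsf X^T\hat\alpha,\qquad\widehat{\alpha\,\mathsf U\,\alpha'}=(\mathit{round}\to\hat\alpha)\,\mathsf U\,(\mathit{round}\wedge\hat\alpha').$$
An infinite sequence of rounds satisfies $\chi$ exactly if its encoding satisfies $\hat\chi$.

**Lemma 4.** *Let $\mathcal I$ be congested. From a relay game one can compute in polynomial time an instance of $\mathrm{AD}[\mathcal I]$ with a single goal that is positive exactly if the game has a winning pair. The goal does not depend on $Z$.*

*Proof.* The world $W_D$ repeats the following round.

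1. An Idle step displays the label of the next state of $Z$.
2. For each proposition in $H\cup V$, an Idle step displays a bit chosen by the environment.
3. Two copies of Send and then $\kappa$ copies of Read are run. Each is followed by an Idle step that displays its exit value. These values are the message and the output of the round.

The outcomes $\mathit{win}$ and $\mathit{lose}$ are observable sinks with an arbitrary menu. Every other state has a public and a hidden part. The public part contains the position in the round, the announcements and actions within the current gadget, and the displayed bit unless it belongs to $H$. The hidden part contains the state of $Z$ and any displayed bit of $H$.

Ego observes exactly the public part, and the public part determines the menu. So knowledge is observable. The environment makes the announcement of a step by choosing which state is entered. Hidden choices have no effect on the public part. The gadgets have constant size, so $W_D$ has polynomial size. We take the goal $\varphi_{\hat\chi}$ and $n=1$.

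Suppose that $(f,g)$ wins. Both $\beta$ and $\sigma$ find their position in the round by counting steps, and they use the behaviours of (G2). The formation computes the message with $f$ and produces it in the Send gadgets, from which the strategy learns it. Both then know the value of $g$ and produce it in the Read gadgets. After $\mathit{win}$, and on histories that do not occur, they make arbitrary admissible and justified choices. Every play reaches $\mathit{win}$ or encodes a play of $(f,g)$. So the pair has the maximal value $1$ and is a witness.

Conversely, let $(\beta,\sigma)$ be a witness with $\sigma$ justified. For each gadget and each node $w$, fix a set as in (G1) and a way of forcing it. Make these choices depend only on the residual strategy $w'\mapsto\sigma(ww')$.

We define $g(m_0\dots m_t)$ by a walk through the nodes. The walk starts at the empty sequence and follows the gadgets of rounds $0,\dots,t$. In Idle and Read it takes the unique element of the forced set. In Send it takes the element whose value is the relevant message bit. The Read values of round $t$ form the output. If a required element is missing, the output is arbitrary.

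To define $f(v_0\dots v_t)$, run $(\beta,\sigma)$ with these visible bits and the fixed forcing announcements. The observations, beliefs and actions of this run do not depend on the hidden choices. The run does not reach $\mathit{win}$, by the definition of forcing. It does not reach $\mathit{lose}$, because the value is $1$. So all its gadgets exit, and we let $f$ return the Send values of round $t$.

By induction over the gadgets, using (G1), the belief history of this run is the node reached by the walk for the messages sent. Hence its Read values are the outputs of $g$. Every play of $(f,g)$, with any hidden choices, is therefore encoded by a play of $(\beta,\sigma)$ that avoids both sinks. That play satisfies $\hat\chi$, so $(f,g)$ wins. ∎

**Completing the proof of Theorem 1.** Lemmas 2 and 4 give the hardness claims in parts 3 and 4. They also give hardness in part 1, since AD is the special case $\theta=\mathit{true}$, $\mathit{Com}=\emptyset$ of AD⁺.

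For the memory bound, apply both constructions to a deterministic machine that, on inputs of length $k$, counts through $2^{2^{2^k}}$ values in doubly exponential space and then accepts. The resulting instance is positive and has size polynomial in $k$. Take a witness and the pair $(f,g)$ extracted in Lemma 4. By the proof of Lemma 2, the message sequence $(0,0)^\omega$ occurs in a play, and on it $g$ writes this computation. The rest of the walk defining $g$ depends only on the current residual of $\sigma$ and the remaining messages. So different rows begin at different residuals, and $\sigma$ needs at least $2^{2^{2^k}}$ states.

For hardness in part 2, we use that LTL realizability is 2EXPTIME-complete [13, 17]. Given a specification $\chi$, add two fresh actions that no belief justifies. At the initial state of a fully observable world, these two actions start the realizability game for $\chi$, and all others lead to $\mathit{lose}$. The game is encoded bit by bit. The fresh actions supply the output bits, and other actions lose. No state is labelled $\mathit{win}$. With the goal $\varphi_{\hat\chi}$, we have $v^*=1$ exactly if $\chi$ is realizable. Knowledge-consistent pairs with a justified strategy exist, and all of them have value $0$. So the instance with $n=0$ is positive exactly if $\chi$ is unrealizable. ∎

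### 3.7 Unobservable Knowledge

In [15], a belief formation formally takes the current knowledge base as a second argument. One could therefore drop our assumption and impose Definition 2 and knowledge-consistency along all initial paths. The formation then forgets earlier knowledge bases, while the strategy may remember them through the beliefs.

**Proposition 1.** *Without the assumption of observable knowledge, AD is undecidable.*

*Proof.* Let the environment supply inputs $u_t$ and $v_t$, and let two processes produce
$$x_t=f(u_0\dots u_{t-1}),\qquad y_t=g\bigl((v_0,x_0)\dots(v_{t-1},x_{t-1})\bigr),$$
all over finite alphabets. Each process has an input from the environment that the other does not read, so this architecture contains an information fork. By [3], it is undecidable whether some pair $(f,g)$ satisfies a given LTL formula $\chi$ on all inputs.

We encode a round by three steps. In the first, the menu is a single belief that justifies all values of $y$. In the second, the menu has one belief $B_x$ for each value $x$, and $B_x$ justifies only $x$. In the third, the environment chooses $u$ and $v$, and the menu is $\{B'_v\}$, where $B'_v$ justifies one dummy action. Actions of the wrong kind lead to $\mathit{lose}$. The states display all four values, but ego observes only $u$ and the position in the round. We take the goal $\varphi_{\hat\chi}$ and $n=1$.

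The formation has a choice only in the second step, where the knowledge base is always the same. This choice is an arbitrary function of $u_0\dots u_{t-1}$. The strategy has a choice only in the first step, where the belief history encodes exactly the earlier values of $v$ and $x$. So a witness exists exactly if a suitable pair $(f,g)$ does. ∎

## 4 Related and Future Work

The framework, the decision problem and the idea of first computing the actions justified by each belief are Rakow's [15]. Our algorithm for transparent interfaces is essentially her construction, with the beliefs selected through a decoding. Her test is correct only for such interfaces. Over any other interface, it accepts the negative instance in which the environment announces an arbitrary demand that ego must meet at once. Her later report [16] builds a notion of relevance on the same framework. We know of no earlier exact complexity result for the problem.

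A belief formation and a doxastic strategy form a pipeline of two processes. Pipeline synthesis goes back to Pnueli and Rosner [14], who build on Peterson and Reif [11]. It was extended by Kupferman and Vardi [9] and by Finkbeiner and Schewe [3]. The general upper bound, Lemma 2 and Proposition 1 rest on their techniques. In that setting a specification can refer to the messages. Our goals cannot see beliefs, the admissible messages vary with the state, and each message restricts the receiver's action. The new ingredients are the classification of interfaces and Lemma 3, which gives hardness for every congested one.

Gastin, Sznajder and Zeitoun [6] study specifications that cannot refer to internal channels. Their uniformly well-connected architectures admit a routing that delivers all relevant inputs, and Gastin and Sznajder [5] show how to decide this property. Transparency plays a similar role here, although only the intended action has to be delivered. Bollig et al. [1] characterize the message adversaries for which two-process LTL synthesis is decidable. These criteria concern decidability, whereas our dichotomy separates two complexity classes.

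The dichotomy does not cover AD⁺, where $\theta$ and commitment can restrict an otherwise transparent interface. Classifying that problem remains open. So does the complexity for infinite, symbolically described sets of beliefs.

## 5 Conclusion

For finite models with observable knowledge, deciding whether an autonomous-decisive system exists is 3EXPTIME-complete. Commitment and LTL requirements on the belief formation do not raise this bound. Transparent and rigid interfaces give a 2EXPTIME-complete problem, and every other interface attains the full complexity. A designer can thus save one exponential by providing enough beliefs to make the interface transparent.
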